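\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\argmax}{\operatorname{argmax}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\RR}{\mathbb R}
\newcommand{\PSD}{\mathbb S^n_+}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{Sparse Solutions for Packing and Covering Semidefinite Programs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packing and covering semidefinite programs (SDPs) may have so many constraints that these can be reached only through an oracle. Elbassioni and Makino showed that, for matrices of order $n$, an $O(\epsilon)$-optimal primal-dual pair with a {\it sparse} dual solution can be found with $O(n\log\psi+n/\epsilon^2)$ oracle calls, where $\psi$ is a condition number. We give a short, self-contained proof of this result. It treats both types of programs with one algorithm, and needs no scaling phases, root finding or eigenvalue computations. The algorithm is deterministic, takes $O(n^\omega)$ time per oracle call, and returns a dual solution with $O(n/\epsilon^2)$ non-zero entries.
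\end{abstract}

\section{Introduction}

\subsection{Packing and Covering SDPs}

Write $\PSD$ for the cone of real symmetric positive semidefinite matrices of order $n$, $\succeq$ for the order it induces, and $A\bullet X$ for $\Tr(AX)$. Non-zero matrices $C,A_1,\ldots,A_m\in\PSD$ define two primal-dual pairs:
\begin{align*}
\text{Type I:}\quad&\max_{X\succeq0}\{C\bullet X:~A_i\bullet X\le1~~\forall i\in[m]\},
&&\min_{y\in\RR^m_+}\Big\{\one^Ty:~\sum_iy_iA_i\succeq C\Big\};\\
\text{Type II:}\quad&\min_{X\succeq0}\{C\bullet X:~A_i\bullet X\ge1~~\forall i\in[m]\},
&&\max_{y\in\RR^m_+}\Big\{\one^Ty:~\sum_iy_iA_i\preceq C\Big\}.
\end{align*}
Here $\one$ is the all-ones vector, and $\one_i$ will denote the $i$th unit vector. A feasible pair $(X,y)$ of type I (resp., II) is {\it $\epsilon$-optimal} if $C\bullet X\ge(1-\epsilon)\one^Ty$ (resp., $C\bullet X\le(1+\epsilon)\one^Ty$). It is {\it $\eta$-sparse} if $y$ has at most $\eta$ non-zero entries.

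The constraints are given by an {\it oracle}. On a query $Y\in\PSD$, it returns in time $\cT$ an index $i$, along with $A_i$, that maximizes (type I) or minimizes (type II) $A_i\bullet Y$. Time is measured in arithmetic operations, and $O(n^\omega)$ is the time needed to multiply or invert matrices of order $n$.

\subsection{Normalized Form and Assumptions}

The main theorems of Elbassioni and Makino \cite{EM18} concern the {\it normalized} form $C=I$. Our proof allows a general $C$ at no cost, so we assume only the following.
\begin{itemize}
\item[\bf (I)] For type I, as in \cite{EM18}, we are given a sum $\bar A=A_1+\cdots+A_r\succ0$ of some $r$ of the matrices. We put
\[
\psi:=\frac{r\cdot\max_i\lambda_{\max}(A_i)}{\lambda_{\min}(\bar A)}.
\]
\item[\bf (II)] For type II, $C\succ0$.
\end{itemize}

\subsection{Main Result and Related Work}

Width-independent solvers such as \cite{ALO16,JY11} read all $m$ matrices and need not return sparse solutions. Elbassioni and Makino \cite[Theorems 22 and 43]{EM18} proved that, for either type, an $O(n\log\psi+n/\epsilon^2)$-sparse $O(\epsilon)$-optimal pair can be computed in time
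\begin{equation}\label{old}
O\Big(\big(n\log\psi+\tfrac n{\epsilon^2}\big)\big(n^\omega\log\tfrac n\epsilon+\tfrac{n^2\log n}{\sqrt\epsilon}+\cT\big)\Big),
\end{equation}
where for type II the parameter $\psi$ is another ratio of eigenvalues; see also the later versions \cite{EM19,EMN22}. Their proof, the only earlier one known to us, builds on the logarithmic potential of \cite{GKPV01}. The accuracy is halved from phase to phase, and each iteration solves a nonlinear equation approximately, by Lanczos' method and binary search. The resulting error is carried through twenty claims for each type.

We prove the same guarantees for a different, simpler algorithm (Theorem~\ref{main}). The analysis consists of five short claims, common to the two types, and uses only elementary linear algebra. As Table~\ref{t1} shows, the bounds also improve somewhat.

\begin{table}[ht]
\centering
\caption{Oracle-based algorithms with sparse output}\label{t1}
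\smallskip
{\footnotesize\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|l|l|l|}\hline
Paper&Type&Oracle calls&Other work per call&Support size\\\hline\hline
\cite[Section 2]{EM18}&I, II&$O(n\log\psi+\frac n{\epsilon^2})$&$O(n^\omega\log\frac n\epsilon+\frac{n^2\log n}{\sqrt\epsilon})$, randomized&$O(n\log\psi+\frac n{\epsilon^2})$\\\hline
\cite[Appendix A]{EM18}&II&$O(\frac{n\log n}{\epsilon^2})$&$O(n^3)$&$O(\frac{n\log n}{\epsilon^2})$\\\hline
Theorem~\ref{main}&I&$O(n\log\psi+\frac n{\epsilon^2})$&$O(n^\omega)$&$O(\frac n{\epsilon^2})$\\\hline
Theorem~\ref{main}&II&$O(\frac n{\epsilon^2})$&$O(n^\omega)$&$O(\frac n{\epsilon^2})$\\\hline
\end{tabular}}
\end{table}

Our potential is a weighted form of the barrier $\Tr(M^{-1})$ of Batson, Spielman and Srivastava \cite{BSS12}. De Carli Silva, Harvey and Sato \cite{SHS16} extended that method to matrices of any rank, and used it to reduce the support of a {\it given} SDP solution to $O(n/\epsilon^2)$. The use of the gradient of this barrier as a weight matrix appears in the regret minimization framework of \cite{ALO15,ALSW21}, and one-step estimates like Claim~\ref{step} are standard in this literature; see, e.g., \cite{ALO15,LS17}. For type II alone, our argument is close to the upper-barrier half of \cite{SHS16}. The difficulty lies in type I. There the lower-barrier rule of \cite{BSS12,SHS16} selects $A_i$ by its inner product with a matrix that may be indefinite, and the oracle does not accept such a query.

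Two further ingredients are borrowed. The first loop of the algorithm is Khachiyan's rounding procedure \cite{K96} with a fixed step size; Nesterov \cite{N08} used such a rounding to prepare linear programs for solution in relative accuracy. Scaling each step to the size of the oracle's answer follows Garg and K\"onemann \cite{GK07}. What we add is the observation that, when the barrier is weighted by the rounding matrix, positive semidefinite queries already yield steps that are long on average (Claims~\ref{drop} and~\ref{length}).

\section{A Trace-Inverse Potential Algorithm}

\subsection{Algorithm for Both Types}

Define two families of matrices and a positive definite matrix $B_0\in\conv\cU$ as follows:
\begin{align*}
\text{Type I:}\quad&\cU:=\{A_1,\ldots,A_m\},&&\cV:=\{C\},&&B_0:=\bar A/r;\\
\text{Type II:}\quad&\cU:=\{C\},&&\cV:=\{A_1,\ldots,A_m\},&&B_0:=C.
\end{align*}
In both cases, one oracle call suffices to maximize $U\bullet Y$ over $\cU$ and to minimize $V\bullet Y$ over $\cV$.

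\paragraph{High-level Idea of the Algorithm.}
Both dual programs ask for the largest $\rho$ such that some matrix in $\conv\cU$ dominates $\rho$ times some matrix in $\conv\cV$. Every $Y\succ0$ gives the upper bound $\max_UU\bullet Y/\min_VV\bullet Y$ on this number, and a multiple of $Y$ is a primal solution. Algorithm~\ref{alg} first finds a matrix $B\in\conv\cU$ relative to which no member of $\cU$ is large. It then maintains a positive definite slack matrix $M$, which starts with a loan of $B$. Each iteration adds a multiple of some $U\in\cU$, subtracts a multiple of some $V\in\cV$ at almost the rate given by the current upper bound, and repays a little of the loan. Once the loan is repaid, the matrices added dominate the matrices subtracted.

We may assume that $0<\epsilon\le\frac1{22}$.

\medskip
\begin{algorithm}[H]
\SetAlgoLined\DontPrintSemicolon
$\gamma\gets1-11\epsilon$;\quad $N\gets\lceil7n/\epsilon^2\rceil$;\quad $B\gets B_0$\;
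\While{a maximizer $U\in\cU$ of $U\bullet B^{-1}$ has $U\bullet B^{-1}>6n$}{
$B\gets(1-\frac1{2n})B+\frac1{2n}U$\;}
$M_0\gets B$\;
\For{$t=1,\ldots,N$}{
$Y_t\gets M_{t-1}^{-1}BM_{t-1}^{-1}$\;
$U_t\gets\argmax_{U\in\cU}U\bullet Y_t$;\quad $V_t\gets\argmin_{V\in\cV}V\bullet Y_t$;\quad $i(t)\gets$ the index given by the oracle\;
$\rho_t\gets(U_t\bullet Y_t)/(V_t\bullet Y_t)$;\quad $W_t\gets\gamma\rho_tV_t+\epsilon B$\;
$\alpha_t\gets\epsilon/\big((U_t+W_t)\bullet M_{t-1}^{-1}\big)$\;
$M_t\gets M_{t-1}+\alpha_t(U_t-W_t)$\;}
$s\gets\argmin_t\rho_t$;\quad $a\gets\sum_t\alpha_t$;\quad $y\gets\frac1a\sum_t\alpha_t\one_{i(t)}$\;
\Return $\hat X:=Y_s/(A_{i(s)}\bullet Y_s)$, and $\hat y:=y/(\gamma\rho_s)$ for type I or $\hat y:=\gamma\rho_sy$ for type II\;
\caption{Trace-inverse potential algorithm for types I and II}\label{alg}
\end{algorithm}

\subsection{Analysis}

\paragraph{High-level Idea of the Analysis.}
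The while-loop is short because each pass at least doubles $\det B$. For the for-loop we use the potential $\Phi_t:=B\bullet M_t^{-1}$. An iteration lowers it by $2\epsilon^2$, up to a term proportional to the step size. Since the potential stays positive, the total step size $a$ must be large, and this is what repays the loan.

\subsubsection{Some Preliminaries}

We often use that $A\bullet X\ge0$ for $A,X\in\PSD$, with strict inequality when $A\neq0$ and $X\succ0$.

\begin{claim}\label{step}
Let $M\succ0$ and $P,Q\succeq0$ satisfy $(P+Q)\bullet M^{-1}\le\epsilon$. Then $M+P-Q\succ0$ and
\[
(M+P-Q)^{-1}\preceq M^{-1}-M^{-1}\big(P-Q-4\epsilon(P+Q)\big)M^{-1}.
\]
\end{claim}
\begin{proof}
Multiplying $M$, $P$ and $Q$ on both sides by $M^{-1/2}$, we may assume $M=I$. Then $P$ and $Q$ have trace at most $\epsilon$, so $P,Q\preceq\epsilon I$ and $E:=P-Q\succeq-\frac12I$. As $\frac1{1+x}\le1-x+2x^2$ for $x\ge-\frac12$, we have $(I+E)^{-1}\preceq I-E+2E^2$. Finally, $E^2=2P^2+2Q^2-(P+Q)^2\preceq2\epsilon(P+Q)$.
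\end{proof}

\subsubsection{Number of Iterations}

Let $\kappa:=\frac1n\max_{U\in\cU}U\bullet B_0^{-1}$. For type II, $\kappa=1$. For type I, $\kappa\le\psi$, because $A_i\bullet B_0^{-1}\le n\lambda_{\max}(A_i)/\lambda_{\min}(B_0)$.

\begin{claim}\label{round}
The while-loop updates $B$ at most $n\log_2\kappa$ times. It ends with a positive definite $B\in\conv\cU$ such that $U\bullet B^{-1}\le6n$ for all $U\in\cU$.
\end{claim}
\begin{proof}
The updates keep $B$ positive definite and in $\conv\cU$. Since the eigenvalues of $B^{-1}U$ are nonnegative, an update multiplies $\det B$ by
\[
\Big(1-\frac1{2n}\Big)^n\det\Big(I+\frac{B^{-1}U}{2n-1}\Big)\ge\frac12\Big(1+\frac{U\bullet B^{-1}}{2n-1}\Big)\ge2.
\]
On the other hand, the AM--GM inequality for the eigenvalues of $B_0^{-1}B$ shows that, at all times, $\det B/\det B_0\le(\frac1nB\bullet B_0^{-1})^n\le\kappa^n$.
\end{proof}

From now on $B$ denotes the matrix at the end of the while-loop. The next two claims show that $N$ iterations of the for-loop are enough.

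\begin{claim}\label{drop}
For $t=1,\ldots,N$, we have $M_t\succ0$ and
$\Phi_t\le\Phi_{t-1}-2\epsilon^2+\epsilon\alpha_t(U_t+W_t)\bullet B^{-1}$.
\end{claim}
\begin{proof}
By induction $M:=M_{t-1}\succ0$, so $Y_t\succ0$, and $\rho_t$ and $\alpha_t$ are well defined and positive. We omit the subscript $t$. Since $B\in\conv\cU$, the choice of $U$ gives $B\bullet Y\le U\bullet Y$. Hence $W\bullet Y=\gamma U\bullet Y+\epsilon B\bullet Y\le(1-10\epsilon)U\bullet Y$, and so
\[
(U-W)\bullet Y\ge10\epsilon\,U\bullet Y\ge5\epsilon\,(U+W)\bullet Y.
\]
By the choice of $\alpha$, Claim~\ref{step} applies to $P=\alpha U$ and $Q=\alpha W$. It shows that $M_t\succ0$ and, after taking the inner product with $B$, that
\[
\Phi_t-\Phi_{t-1}\le-\alpha(U-W)\bullet Y+4\epsilon\alpha(U+W)\bullet Y\le-\epsilon\alpha(U+W)\bullet Y.
\]
Expanding $(M^{-1}-B^{-1})B(M^{-1}-B^{-1})\succeq0$ gives $Y\succeq2M^{-1}-B^{-1}$. As $\alpha(U+W)\bullet M^{-1}=\epsilon$, we obtain $\alpha(U+W)\bullet Y\ge2\epsilon-\alpha(U+W)\bullet B^{-1}$, which completes the proof.
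\end{proof}

\begin{claim}\label{length}
$a>1/\epsilon$.
\end{claim}
\begin{proof}
By Claim~\ref{round}, $\sum_t\alpha_tU_t\bullet B^{-1}\le6na$. Since $M_N\succ0$, we have $\sum_t\alpha_tW_t\preceq B+\sum_t\alpha_tU_t$, and therefore $\sum_t\alpha_tW_t\bullet B^{-1}\le n+6na$. Summing Claim~\ref{drop} over $t$, with $\Phi_0=n$ and $2\epsilon^2N\ge14n$, we get
\[
0<\Phi_N\le n-14n+\epsilon(n+12na)\le12n(\epsilon a-1).\qedhere
\]
\end{proof}

\subsubsection{Primal Dual Feasibility and Approximate Optimality}

\begin{claim}\label{opt}
The pair $(\hat X,\hat y)$ is feasible and $22\epsilon$-optimal.
\end{claim}
\begin{proof}
The matrix $\hat X$ is feasible because $i(s)$ maximizes (type I) or minimizes (type II) $A_i\bullet Y_s$. Clearly $y\ge0$ and $\one^Ty=1$. We have
\[
0\prec M_N=(1-\epsilon a)B+\sum_t\alpha_tU_t-\gamma\sum_t\alpha_t\rho_tV_t.
\]
Since $\epsilon a>1$ by Claim~\ref{length}, and $\rho_t\ge\rho_s$ for all $t$, it follows that
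\begin{equation}\label{dom}
\frac1a\sum_t\alpha_tU_t\succeq\gamma\rho_s\cdot\frac1a\sum_t\alpha_tV_t.
\end{equation}
For type I, \eqref{dom} reads $\sum_iy_iA_i\succeq\gamma\rho_sC$. Thus $\hat y$ is feasible, and $C\bullet\hat X=1/\rho_s=(1-11\epsilon)\one^T\hat y$.

For type II, it reads $C\succeq\gamma\rho_s\sum_iy_iA_i$. Thus $\hat y$ is feasible, and $C\bullet\hat X=\rho_s=\one^T\hat y/\gamma\le(1+22\epsilon)\one^T\hat y$.
\end{proof}

\subsubsection{Running Time per Iteration}

A pass through either loop takes at most one oracle call, one matrix inversion, two matrix products and $O(n^2)$ further operations. The vector $\hat y$ is returned as a list of $N$ indices and weights. Together with Claims~\ref{round} and~\ref{opt}, this proves the main result.

\begin{theorem}\label{main}
For $0<\epsilon\le\frac1{22}$, Algorithm~\ref{alg} deterministically computes a $\lceil7n/\epsilon^2\rceil$-sparse, $22\epsilon$-optimal primal-dual pair. Its running time is
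\[
O\Big(\big(n\log\psi+\tfrac n{\epsilon^2}\big)(n^\omega+\cT)\Big)\text{ for type I,}\qquad
O\Big(\tfrac n{\epsilon^2}(n^\omega+\cT)\Big)\text{ for type II.}
\]
\end{theorem}

Both bounds are within \eqref{old}. The following remarks show that two finer points of \cite{EM18} are preserved as well.

\begin{remark}
In \cite[Claim 16]{EM18}, the maximum in the definition of $\psi$ is replaced by its value at the first index $j$ returned by the oracle in the algorithm of that paper. Theorem~\ref{main} also holds with this smaller parameter, say $\psi'$. To see this, let $\lambda:=\lambda_{\min}(B_0)$ and $R(x):=(B_0-xI)^{-1}$. By its definition, $j$ maximizes $A_j\bullet R(\theta)$, where $0<\theta\le\theta^*<\lambda$ and $\theta^*\Tr R(\theta^*)=2n$. Adding $(\lambda-\theta^*)\Tr R(\theta^*)\le n$ gives $\Tr R(\theta^*)\le3n/\lambda$. As $B_0^{-1}\preceq R(\theta)\preceq R(\theta^*)$, the parameter in Claim~\ref{round} satisfies
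\[
\kappa\le\tfrac1nA_j\bullet R(\theta)\le3\lambda_{\max}(A_j)/\lambda=3\psi'.
\]
\end{remark}

\begin{remark}
The oracle may err by a factor of $1-\epsilon$ (type I) or $1+\epsilon$ (type II). In that case Claim~\ref{round} holds with $12n$ in place of $6n$, and $B\bullet Y_t\le2U_t\bullet Y_t$. Take $\gamma=1-12\epsilon$ and $N=\lceil13n/\epsilon^2\rceil$. Then Claim~\ref{drop} is unchanged, and the proof of Claim~\ref{length} ends with $0<n-26n+\epsilon(n+24na)\le24n(\epsilon a-1)$. So \eqref{dom} still holds, and multiplying $\hat X$ by $1-\epsilon$ (resp., $1+\epsilon$) gives a feasible $O(\epsilon)$-optimal pair.
\end{remark}

\section{Application to Robust Packing and Covering SDPs}

In the robust setting of \cite[Section 3.1]{EM18}, the $i$th primal constraint must hold for every matrix in an uncertainty set $\cA_i\subseteq\PSD\setminus\{0\}$. The oracle returns an optimizer of $A\bullet Y$ over $\bigcup_i\cA_i$, and a dual solution is a discrete measure on this union. The proof above never uses that $\cU$ and $\cV$ are finite. We may therefore replace $\{A_1,\ldots,A_m\}$ by $\bigcup_i\cA_i$ throughout, including in the definition of $\psi$. Theorem~\ref{main} then solves the robust programs of both types within the same time bounds, and the dual measure it returns has $O(n/\epsilon^2)$ atoms.

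\end{document}
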